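\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Decentralized\\
Linear Regression with Compositional Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional data stored on a chain of machines can be fitted by the
decentralized algorithm DSGCDMM of Chao, Huang and Ma (2023). Their main theorem
says that its two primal residuals, its dual residual and its optimality gap
tend to zero. We give a short, self-contained proof. The known proofs for
algorithms of this type establish a descent inequality and then need a second
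estimate, which compares the subproblems of different rounds. We remove the
second estimate by pairing the head machines of round $l+1$ with the tail
machines and multipliers of round $l$. This staggered point satisfies the
optimality conditions up to one error vector, and the descent inequality
controls exactly that vector. The iterates therefore converge to a saddle point,
and all four assertions follow by continuity.
\end{abstract}

\section{Introduction}

In a linear log-contrast model, a response $Y\in\R^n$ is regressed on the
logarithms of $p$ proportions and on $q$ ordinary covariates. With $d=p+q$ and
design matrix $\Pi\in\R^{n\times d}$, the model is
\[
Y=\Pi\zeta+\epsilon,\qquad C^\top\zeta=0,\qquad C=(1_p^\top,0_q^\top)^\top .
\]
\citet{lin2014} estimate $\zeta$ by $L_1$-penalized least squares under this
constraint. For data divided along a chain of machines, \citet{chao2023} propose
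the distributed sparse group coordinate descent method of multipliers (DSGCDMM).
It builds on the group version, due to \citet{elgabli2020}, of the alternating
direction method of multipliers (ADMM). Theorem~4.1 of \citet{chao2023} states
that the residuals and the optimality gap of DSGCDMM vanish in the limit.

There are three established ways to prove such a statement. The first is that of
\citet[Appendix~A]{boyd2011}, followed by \citet{giesen2016},
\citet{elgabli2020} and \citet{chao2023}. One bounds the optimality gap from both
sides, combines the bounds into a descent inequality, determines the sign of a
cross term by comparing two consecutive rounds, and returns to the bounds to
squeeze the gap. The second identifies ADMM with Douglas--Rachford splitting on
the dual problem and appeals to the theory of firmly nonexpansive maps
\citep{lions1979,eckstein1992}. It is short only if that theory is quoted. The
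third works directly with monotonicity and limit points
\citep{svaiter2011,bot2019,banert2021}. Its shortest form known to us, and the
work closest to ours, is the simplified proof of \citet{svaiter2018} for
Douglas--Rachford splitting.

However, the third way also needs a second estimate after the descent
inequality. Before passing to a limit point, it shows that successive iterates
approach each other, again by comparing consecutive rounds; see Lemma~1.2 and
inequality~(9) of \citet{svaiter2018}. The step cannot simply be left out of
those proofs. Indeed, \citet{banert2021} trace a gap in an earlier convergence
proof to the absence of this very fact.

In this paper we show that the step disappears if limits are taken along a
different sequence, namely the heads of round $l+1$ together with the tails and
multipliers of round $l$. What remains is one inequality, proved by a one-line
computation, and one convergent subsequence. Table~\ref{tab} compares the direct
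proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the direct proofs.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\hline\hline
 & \citet{chao2023} & \citet{svaiter2018} & This paper\\
\hline
Two-sided bounds on the objective & yes & no & no\\
Descent inequality & yes & yes & yes\\
Comparison of consecutive rounds & yes (quoted) & yes & no\\
Passage to a limit point & no & yes & yes\\
\hline
Yields convergence of the iterates & no & yes & yes\\
\hline\hline
\end{tabular}
\end{table}

Our contribution is this shortcut; the ingredients are known. \citet{mota2013}
observed that updating the two classes of a bipartite network in turn is
two-block ADMM, and obtained convergence of the iterates for their algorithm in
this way. Our descent inequality is the ADMM form of Lemma~2 of
\citet{svaiter2011}; see also \citet{he2012}. We prove it by passing through the
auxiliary variable of \citet{lions1979}. Reading the ADMM cycle from a shifted
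starting point is familiar from \citet{cai2013} and, recently, \citet{chen2026}.
Recentering at a limit point is the classical argument for Fej\'er monotone
sequences \citep[cf.][]{opial1967}. No result of these papers is assumed below.

Section~\ref{DA} describes the algorithm and puts it in two-block form.
Section~\ref{CT} gives the optimality conditions, the lemma and the theorem, and
Section~\ref{CON} concludes. The two proofs are in the Appendix.

\section{A Decentralized Algorithm}\label{DA}

\subsection{Penalized Log-Contrast Regression on a Chain}

There are $K\ge2$ machines. Machine $k$ holds $n_k$ observations $(y_k,\Pi_k)$, a
coefficient vector $\zeta_k\in\R^d$ and the loss
\[
\Q_k(\zeta_k)=\frac1{2n_k}\|y_k-\Pi_k\zeta_k\|^2
+\lambda\|\omega_k\circ\zeta_k\|_1 ,
\]
where $\lambda\ge0$, $\omega_k$ is a fixed weight vector and $\circ$ is the
entrywise product. We use only that $\Q_k$ is a finite convex function. The
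problem is
\begin{equation}\label{prob}
\min\sum_{k=1}^K\Q_k(\zeta_k)\quad\text{subject to}\quad
\begin{cases}
g_k:=C^\top\zeta_k=0,&1\le k\le K,\\
r_k:=\zeta_k-\zeta_{k+1}=0,&1\le k\le K-1,
\end{cases}
\end{equation}
and its augmented Lagrangian is
\[
\mathscr L_\rho=\sum_{k=1}^K\Big\{\Q_k(\zeta_k)+\mu_kg_k+\frac\rho2g_k^2\Big\}
+\sum_{k=1}^{K-1}\Big\{\ip{\gamma_k}{r_k}+\frac\rho2\|r_k\|^2\Big\}.
\]
Machines with odd index are called heads, and those with even index tails.

\begin{algorithm}[ht]
\caption{DSGCDMM \citep[Algorithm~2]{chao2023}.}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\rho>0$ and starting values $\zeta_k^0,\mu_k^0,\gamma_k^0$.
\FOR{$l=0,1,2,\ldots$}
\STATE Each head $k$ obtains $\zeta_k^{l+1}$ by minimizing $\mathscr L_\rho$ in
$\zeta_k$, using the tails and multipliers of round $l$.
\STATE Each tail $k$ obtains $\zeta_k^{l+1}$ by minimizing $\mathscr L_\rho$ in
$\zeta_k$, using the heads of round $l+1$ and the multipliers of round $l$.
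\STATE Set $\mu_k^{l+1}=\mu_k^l+\rho g_k^{l+1}$ and
$\gamma_k^{l+1}=\gamma_k^l+\rho r_k^{l+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each local problem in Algorithm~\ref{alg} is strongly convex and has a unique
minimizer. \citet{chao2023} compute it by coordinate descent. As in their
convergence analysis, $\zeta_k^{l+1}$ denotes the exact minimizer. The primal
residuals $g_k^l$ and $r_k^l$ are the values of $g_k$ and $r_k$ in round $l$, and
the dual residual of a head $k$ is
\[
s_k^l=\rho\sum_{1\le j\le K,\ |j-k|=1}(\zeta_j^l-\zeta_j^{l-1}).
\]

\subsection{A Two-Block Form}

Stack the heads into $x$, the tails into $z$, and the scaled multipliers into
$u=\rho^{-1}(\mu_1,\ldots,\mu_K,\gamma_1,\ldots,\gamma_{K-1})$. The residuals are
linear in $(x,z)$, so
\[
(g_1,\ldots,g_K,r_1,\ldots,r_{K-1})=Ax+Bz
\]
for some matrices $A$ and $B$. \emph{Both matrices are injective}: if $Ax+Bz=0$
then all $\zeta_k$ are equal, so $x=0$ if and only if $z=0$. With
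$f(x)=\rho^{-1}\sum_{k\text{ odd}}\Q_k(\zeta_k)$ and
$h(z)=\rho^{-1}\sum_{k\text{ even}}\Q_k(\zeta_k)$, we have
\[
\rho^{-1}\mathscr L_\rho(x,z,u)=f(x)+h(z)+\ip{u}{Ax+Bz}+\tfrac12\|Ax+Bz\|^2 .
\]
Dropping the last term gives $\rho^{-1}\mathscr L_0$. No $g_k$ or $r_k$ involves
two heads or two tails, so the separate minimizations within a group amount to a
joint one. Algorithm~\ref{alg} therefore reads
\begin{equation}\label{admm}
\begin{gathered}
x^{l+1}=\operatorname*{argmin}_x\mathscr L_\rho(x,z^l,u^l),\qquad
z^{l+1}=\operatorname*{argmin}_z\mathscr L_\rho(x^{l+1},z,u^l),\\
u^{l+1}=u^l+Ax^{l+1}+Bz^{l+1}.
\end{gathered}
\end{equation}

\section{Convergence Analysis}\label{CT}

We need three elementary facts about a finite convex function $\varphi$ on a
Euclidean space \citep{rockafellar1970}.
\begin{itemize}
\item \emph{Optimality.} If $\psi$ is convex and differentiable, then $w$
minimizes $\varphi+\psi$ if and only if $-\nabla\psi(w)\in\partial\varphi(w)$.
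\item \emph{Monotonicity.} If $\xi\in\partial\varphi(w)$ and
$\xi'\in\partial\varphi(w')$, then $\ip{\xi-\xi'}{w-w'}\ge0$. This is the sum of
two subgradient inequalities.
\item \emph{Closedness.} The function $\varphi$ is continuous. Hence the
subgradient inequality passes to limits, and the graph of $\partial\varphi$ is
closed.
\end{itemize}
By the first fact, and because $\mathscr L_0$ is affine in $u$, a triple
$(x^\star,z^\star,u^\star)$ is a saddle point of $\mathscr L_0$ exactly when it is
dual and primal feasible:
\begin{equation}\label{kkt}
-A^\top u^\star\in\partial f(x^\star),\qquad
-B^\top u^\star\in\partial h(z^\star),\qquad
Ax^\star+Bz^\star=0 .
\end{equation}
In that case $(x^\star,z^\star)$ solves \eqref{prob}, since it minimizes
$\mathscr L_0(\cdot,\cdot,u^\star)$, which equals the objective on the feasible
set.

Now put $e^l=Ax^{l+1}+Bz^l$. Apply the first fact to the minimizations in
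\eqref{admm} that define $x^{l+1}$ and $z^l$, and use $u^l=u^{l-1}+Ax^l+Bz^l$. For
every $l\ge1$ we get
\begin{equation}\label{stag}
-A^\top(u^l+e^l)\in\partial f(x^{l+1}),\qquad
-B^\top u^l\in\partial h(z^l),\qquad
Ax^{l+1}+Bz^l=e^l .
\end{equation}
So the staggered triple $(x^{l+1},z^l,u^l)$ satisfies \eqref{kkt} up to the single
error $e^l$. The usual triple $(x^l,z^l,u^l)$ has separate primal and dual errors,
and separating them is what costs a second estimate. Here the following lemma is
enough.

\begin{lem}\label{lem1}
Let $(x^\star,z^\star,u^\star)$ be any saddle point of $\mathscr L_0$, and put
$V^l=\|u^l-u^\star\|^2+\|B(z^l-z^\star)\|^2$. Then
\[
V^{l+1}\le V^l-\|e^l\|^2\qquad\text{for all } l\ge1 .
\]
\end{lem}

Assertions 1--4 below are Theorem~4.1 of \citet{chao2023}, under the same
hypothesis.

\begin{thm}\label{thm1}
Assume that $\mathscr L_0$ has a saddle point, with primal part
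$(\zeta_k^\star)_{k=1}^K$. Then, for every $\rho>0$ and all starting values, the
iterates of Algorithm~\ref{alg} converge to a saddle point of $\mathscr L_0$. In
particular, as $l\to\infty$,
\begin{enumerate}
\item $g_k^l\to0$ for $k=1,\ldots,K$;
\item $r_k^l\to0$ for $k=1,\ldots,K-1$;
\item $s_k^l\to0$ for every head $k$;
\item $\sum_{k=1}^K\big(\Q_k(\zeta_k^l)-\Q_k(\zeta_k^\star)\big)\to0$.
\end{enumerate}
\end{thm}

Appendix~\ref{app1} proves the lemma and Appendix~\ref{app2} the theorem.

\begin{remark}
In the remark after their theorem, \citet{chao2023} ask how the distributed
estimate compares with the global one as the number of rounds grows. If $n_k=n/K$
and $\omega_k=\omega$ for all $k$, then
\[
\frac1K\sum_{k=1}^K\Q_k(\zeta)=\frac1{2n}\|Y-\Pi\zeta\|^2
+\lambda\|\omega\circ\zeta\|_1 .
\]
In this case Theorem~\ref{thm1} shows that all machines converge to one and the
same minimizer of the full-sample criterion under $C^\top\zeta=0$, even when the
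minimizer is not unique.
\end{remark}

\section{Concluding Remarks}\label{CON}

The convergence theorem for DSGCDMM follows from one descent inequality once the
heads are read a round ahead of the tails. The proof needs no rank condition on
the design and no estimate of objective values. It applies to any connected
bipartite network with at least two machines, since it uses only that $A$ and $B$
are injective and that no edge lies within a group.

The argument has two limitations. It uses compactness, so it is
finite-dimensional, whereas \citet{svaiter2018} proves weak convergence in Hilbert
space. It also gives no rate for the residuals in assertions 1--3; for rates, the
comparison of consecutive rounds remains useful. Neither point concerns the
theorem of \citet{chao2023}, which is a statement about limits in $\R^d$.

\appendix

\section{}\label{app1}

\noindent\textbf{Proof of Lemma~\ref{lem1}.}
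Write
\[
a=A(x^{l+1}-x^\star),\qquad b=B(z^l-z^\star),\qquad v=u^l-u^\star,
\]
and let $b_+=B(z^{l+1}-z^\star)$ and $v_+=u^{l+1}-u^\star$. Since
$Ax^\star+Bz^\star=0$, we have $e^l=a+b$, and the multiplier update reads
$v_+-b_+=v+a$. Compare \eqref{stag} with \eqref{kkt}. Monotonicity of $\partial f$
at $x^{l+1},x^\star$ and of $\partial h$ at $z^{l+1},z^\star$ gives
\[
\ip{v+a+b}{a}\le0,\qquad \ip{v_+}{b_+}\le0 .
\]
As $V^l=\|v\|^2+\|b\|^2$ and $V^{l+1}=\|v_+\|^2+\|b_+\|^2$, expanding the squares
yields
\[
V^{l+1}\le\|v_+-b_+\|^2=\|v+a\|^2
=V^l-\|a+b\|^2+2\ip{v+a+b}{a}\le V^l-\|e^l\|^2 .
\tag*{$\blacksquare$}
\]

\section{}\label{app2}

\noindent\textbf{Proof of Theorem~\ref{thm1}.}
Apply Lemma~\ref{lem1} with the given saddle point. Then
$\sum_{l\ge1}\|e^l\|^2\le V^1$, so $e^l\to0$. Also $V^l\le V^1$, so $u^l$, $Bz^l$
and $Ax^{l+1}=e^l-Bz^l$ are bounded. Since $A$ and $B$ are injective, the sequence
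$(x^{l+1},z^l,u^l)$ is bounded, and some subsequence converges to a point
$(\bar x,\bar z,\bar u)$. By closedness, the limit of \eqref{stag} along this
subsequence is \eqref{kkt} for $(\bar x,\bar z,\bar u)$. Thus
$(\bar x,\bar z,\bar u)$ is a saddle point.

Apply Lemma~\ref{lem1} with this saddle point. The sequence
$\|u^l-\bar u\|^2+\|B(z^l-\bar z)\|^2$ is nonincreasing and tends to zero along the
subsequence, so it tends to zero. Hence $u^l\to\bar u$, $Bz^l\to B\bar z$ and
$Ax^{l+1}=e^l-Bz^l\to-B\bar z=A\bar x$. By injectivity,
$(x^l,z^l,u^l)\to(\bar x,\bar z,\bar u)$.

It follows that $Ax^l+Bz^l\to A\bar x+B\bar z=0$, which is assertions 1 and 2, and
that $z^l-z^{l-1}\to0$, which gives assertion 3. Assertion 4 holds because the
$\Q_k$ are continuous and both $(\bar x,\bar z)$ and $(\zeta_k^\star)_{k=1}^K$ solve
\eqref{prob}.\hfill$\blacksquare$

\end{document}
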